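\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{From Boltzmann Machines to Polynomials by Way of Sine Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricted Boltzmann Machines are a basic example of a graphical model with latent variables. Goel, Klivans and Koehler showed that the structure of such a model can be learned in time $n^{O(D)}$, where $D$ depends on the $\ell_1$ norms of the weights and not on the degrees of the hidden units. They deduced this from a learning guarantee for two-layer networks with $\ell_\infty$ bounded input. We give a short, elementary proof of both results. Every activation that arises is an explicit superposition of sine waves, and once the high frequencies are discarded, its ordinary Taylor polynomial has both small error and small coefficients. The proof needs no complex analysis, Chebyshev approximation or Rademacher complexity. It also gives slightly better bounds, which do not depend on the biases.
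\end{abstract}

\section{Introduction}
A graphical model describes a high-dimensional distribution through the direct interactions among its coordinates. When every coordinate is observed, these interactions can often be found by regressing each variable on the others \citep{KM}. Latent variables make the task harder, because summing out even one of them can create interactions of every order among its neighbors.

A standard setting for this difficulty is the \emph{Restricted Boltzmann Machine} (RBM). It has visible units $X\in\{\pm1\}^n$ and hidden units $H\in\{\pm1\}^{n'}$, with
\[
\Pr(X=x,H=h)\propto\exp\big(\langle x,Wh\rangle+\langle b^{(1)},x\rangle+\langle b^{(2)},h\rangle\big).
\]
The learner sees independent copies of $X$ alone. Its goal is to find the \emph{Markov blanket} of each visible unit $i$, which is the smallest set of other visible units given which $X_i$ is independent of the remaining ones.

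Bresler, Koehler and Moitra \citep{BKM} and Goel \citep{Goel} solved this problem for sparse ferromagnetic models. For weights of arbitrary sign, general algorithms for Markov random fields take time $n^{O(d_H)}$, where $d_H$ is the largest degree of a hidden unit \citep{KM}. The main theorem of Goel, Klivans and Koehler \citep[Theorem 4]{GKK} replaces $d_H$ by a quantity controlled by $\ell_1$ norms. It rests on their theorem on learning two-layer networks \citep[Theorem 2]{GKK}. The work there lies in approximating a family of activations, uniformly over the family, by polynomials of low degree with small coefficients.

In this paper we prove both theorems by a simpler route. The reduction to networks and the algorithm are those of \citep{GKK}; the change is in the analysis. We write the approximating polynomial down and read off its error and its coefficients. Beyond calculus and the definition of entropy, we use only the partial fraction series of $\tanh$, Hoeffding's inequality and, for the runtime, the convergence of projected gradient descent. The hardness results and the theorem on supervised RBMs in \citep{GKK} are separate results, which we do not revisit.

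\section{Learning RBMs via a Sine Formula for Feedforward Networks}\label{sec:results}

\paragraph{From RBMs to Feedforward Networks}
For $\beta\in(0,1]$ let $f_\beta(z):=\beta^{-1}\tanh^{-1}(\beta\tanh z)$, and let $f_0:=\tanh$. The addition formula for $\cosh$ gives, for all real $a$ and $z$,
\begin{equation}\label{eq:cosh}
\frac12\log\frac{\cosh(z+a)}{\cosh(z-a)}=\tanh^{-1}(\tanh a\tanh z)=\tanh(a)\,f_{|\tanh a|}(z).
\end{equation}

\begin{defn}
An \emph{$(A,\lambda)$-network} is a function on $[-1,1]^n$ of the form
\[
v(x)=b+\sum_j w_jf_{\beta_j}\big(b_j+\langle W_j,x\rangle\big),
\]
where $\|w\|_1\le A$, and $\|W_j\|_1\le\lambda$ and $\beta_j\in[0,1]$ for all $j$. The biases $b,b_j$ are arbitrary.
\end{defn}

Such networks appear when one visible unit is predicted from the vector $X_{\sim i}$ of all the others.

\begin{theorem}[{\citep[Theorem 1]{GKK}}]\label{thm:cond}
In any RBM, $\E[X_i\mid X_{\sim i}]=\tanh v_i(X_{\sim i})$, where
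\[
v_i(x_{\sim i}):=b^{(1)}_i+\sum_j\tanh(W_{ij})\,f_{|\tanh W_{ij}|}(z_j),
\qquad z_j:=b^{(2)}_j+\sum_{k\ne i}W_{kj}x_k .
\]
\end{theorem}
\begin{proof}
Summing over $h$ gives $\Pr(X=x)\propto e^{\langle b^{(1)},x\rangle}\prod_j\cosh(z_j+W_{ij}x_i)$. By \eqref{eq:cosh}, half the conditional log-odds of $X_i$ is $v_i$. The mean of a $\pm1$ variable is the $\tanh$ of half its log-odds.
\end{proof}

\paragraph{The Activations as Superpositions of Sine Waves}
The left side of \eqref{eq:cosh} is $\frac12\int_{z-a}^{z+a}\tanh(s)\,ds$. Inserting the classical sine transform of $\tanh$ gives the formula on which our proof is built:
\begin{equation}\label{eq:sine}
f_\beta(z)=\int_0^\infty\frac{\sin(at)}{\beta t\sinh(\pi t/2)}\,\sin(tz)\,dt,
\qquad \beta=\tanh a\in(0,1).
\end{equation}
Discarding the frequencies above $T\ge1$ changes $f_\beta$ by $O(e^{-T})$, uniformly in $\beta$. What remains has $r$th derivative $O(T^r)$ on the whole real line, for every $r\ge1$. On any interval of radius $\lambda$, its Taylor series is therefore dominated term by term, apart from the constant, by a multiple of
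\[
\sum_r\frac{(\lambda T)^r}{r!}.
\]
The tail of this series bounds the error of the Taylor polynomial, and its sum bounds the coefficients. Lemmas~\ref{lem:cutoff} and~\ref{lem:poly} carry this out.

\paragraph{Learning Feedforward Networks}
Let $\ell(u,y):=\log(1+e^{-2uy})$ be the logistic loss. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients, and put
\[
\cP_D:=\{p\in\R[x_1,\dots,x_n]:\ \deg p\le D,\ \|p\|_1\le 2^D\}.
\]
Minimizing the empirical loss over $\cP_D$ is $\ell_1$-constrained logistic regression on the monomials of degree at most $D$.

\begin{theorem}[Informal version of Theorem~\ref{thm:net}]\label{thm:net-informal}
Let $X\in[-1,1]^n$ have any distribution, and let $Y\in\{\pm1\}$ satisfy $\E[Y\mid X]=\tanh v(X)$ for an $(A,\lambda)$-network $v$, where $A,\lambda\ge1$. For some $D=O(\lambda\log(2A/\epsilon))$, logistic regression over $\cP_D$ on $2^{O(D)}\log(2n)$ samples comes within $\epsilon$ of the least loss of any measurable predictor, with high probability. It takes time $\mathrm{poly}(n^D)$.
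\end{theorem}

\paragraph{Recovering the Structure of an RBM}
We use the two conditions introduced in \citep{GKK}. The first limits the size of the weights. The second ensures that a neighbor can be detected from samples.

\begin{defn}
An RBM is \emph{$(\lambda_1,\lambda_2)$-bounded} if $|b_i^{(1)}|+\sum_j|\tanh W_{ij}|\le\lambda_1$ for every visible unit $i$, and $\sum_i|W_{ij}|\le\lambda_2$ for every hidden unit $j$.
\end{defn}

\begin{defn}
Visible units $i$ and $k$ are \emph{(two-hop) neighbors} if $k$ is in the Markov blanket of $i$. They are \emph{$\eta$-nondegenerate} neighbors if the conditional mutual information $I(X_i;X_k\mid X_{\sim i,k})$ is at least $\eta$.
\end{defn}

\begin{theorem}[Informal version of Theorem~\ref{thm:rbm}]\label{thm:rbm-informal}
Let $\lambda_1,\lambda_2\ge1$, and consider a $(\lambda_1,\lambda_2)$-bounded RBM in which every pair of neighbors is $\eta$-nondegenerate. For some $D=O(\lambda_2\log(2\lambda_1/\eta))$, all Markov blankets can be found with high probability from $2^{O(D)}\log(2n)$ samples in time $\mathrm{poly}(n^D)$.
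\end{theorem}

The corresponding bounds in \citep{GKK}, for $\lambda_2\ge2$, are $D=O(\lambda_2\log(\lambda_1\lambda_2/\eta))$ and $\lambda_2^{O(D)}\log(2n)$ samples. Their bounds for networks have the same form, with a further dependence on the output bias. Theorems~\ref{thm:net-informal} and~\ref{thm:rbm-informal} thus recover both results with slightly better parameters. Remark~\ref{rmk:normal} discusses the convention that norm bounds are at least one.

\section{Discussion: Comparison to Prior Proofs}
Polynomial approximations of sigmoidal activations in learning theory have come either (1) from Chebyshev expansions and analytic continuation or (2) from the Fourier transform.

Approach (1) appears in the work of Shalev-Shwartz, Shamir and Sridharan \citep{SSS}; see \citep{LSS,CKLS} for related degree and coefficient bounds. It is the approach of \citep{GKK}, whose proof is the only earlier one we know for the theorems above. That proof locates the complex singularities of $f_\beta$ and bounds $f_\beta'$ on a strip. It then fits a Bernstein ellipse inside the strip and applies a quantitative form of Bernstein's approximation theorem. This yields no bound on the coefficients, so a second result, Sherstov's lemma on bounded polynomials \citep{Sherstov}, is used to control them. Here all of these steps are replaced by \eqref{eq:sine} and Taylor's theorem. The gain from $\lambda^{O(D)}$ to $2^{O(D)}$ samples is incidental, and could also be obtained by rescaling the variable in their argument.

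Our proof follows approach (2), and the closest work in method is that of Koehler and Wu \citep[Section 10]{KW}. They learn sigmoid networks by using the exponential decay of the Fourier transform of the sigmoid to cut off at a logarithmic frequency, so the cutoff idea is not new here. Their derivation passes through a general theory of approximation under Carleman's condition, with an extension to accommodate the singularity of the transform at zero. Our contribution is a direct treatment of the whole family $f_\beta$. Formula \eqref{eq:sine} and the inequality $|\sin(at)|\le(1+t)\tanh a$ give uniformity in $\beta$. The singularity is harmless because we estimate only derivatives of the truncated function.

For generalization, \citep{GKK} quote a Rademacher complexity bound for $\ell_1$ balls \citep[Theorem 26.15]{SSBD}, which would serve here as well. Since polynomial losses do not affect the theorems, a union bound over sparse polynomials is enough, and we include it as Lemma~\ref{lem:unif}. The sparsification is Maurey's empirical method \citep{Pisier}, whose use for linear predictors is standard \citep{Zhang}.

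\begin{thebibliography}{99}
\bibitem{BKM} G.~Bresler, F.~Koehler and A.~Moitra. Learning restricted Boltzmann machines via influence maximization. In \emph{STOC}, 2019.
\bibitem{Bubeck} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8, 2015.
\bibitem{CKLS} G.~Chandrasekaran, A.~Klivans, L.~L.~Lee and K.~Stavropoulos. Learning neural networks with distribution shift: efficiently certifiable guarantees. arXiv:2502.16021, 2025.
\bibitem{Goel} S.~Goel. Learning restricted Boltzmann machines with arbitrary external fields. arXiv:1906.06595, 2019.
\bibitem{GKK} S.~Goel, A.~Klivans and F.~Koehler. From Boltzmann machines to neural networks and back again. arXiv:2007.12815, 2020.
\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
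\bibitem{KM} A.~Klivans and R.~Meka. Learning graphical models using multiplicative weights. In \emph{FOCS}, 2017.
\bibitem{KW} F.~Koehler and B.~Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv:2512.04371, 2025.
\bibitem{LSS} R.~Livni, S.~Shalev-Shwartz and O.~Shamir. On the computational efficiency of training neural networks. arXiv:1410.1141, 2014.
\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{SSBD} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{SSS} S.~Shalev-Shwartz, O.~Shamir and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing}, 40, 2011.
\bibitem{Sherstov} A.~Sherstov. Making polynomials robust to noise. In \emph{STOC}, 2012.
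\bibitem{Zhang} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{Journal of Machine Learning Research}, 2, 2002.
\end{thebibliography}

\appendix

\section{Outline of the Appendix}
\paragraph{Appendix~\ref{app:net}. Guarantees for Feedforward Networks.}
After listing the standard facts we need, we construct the approximating polynomial (Lemmas~\ref{lem:cutoff} and~\ref{lem:poly}). Uniform convergence (Lemma~\ref{lem:unif}) then gives Theorem~\ref{thm:net-informal}.

\paragraph{Appendix~\ref{app:rbm}. Structure Learning Guarantees for RBMs.}
We obtain Theorem~\ref{thm:rbm-informal} by comparing the training losses of two regressions.

\section{Guarantees for Feedforward Networks}\label{app:net}

\subsection{Preliminaries: Standard Facts}
Logarithms are natural, and $\Ent$ denotes Shannon entropy. For a random pair $(X,Y)\in[-1,1]^n\times\{\pm1\}$ and a function $g$, let $L(g):=\E[\ell(g(X),Y)]$. Let $\hat L(g)$ be the corresponding average over $m$ independent samples.

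\begin{fact}\label{fact:loss}
For $y=\pm1$ we have $\ell(u,y)=\log(2\cosh u)-uy$. Hence $\partial_u\ell=\tanh u-y\in[-2,2]$ and $\partial_u^2\ell\in[0,1]$. Moreover $e^{-\ell(u,\cdot)}$ is the law on $\{\pm1\}$ with mean $\tanh u$. By Jensen's inequality, $L(g)\ge\Ent(Y\mid X)$ for every measurable $g$, with equality if $\tanh g(X)=\E[Y\mid X]$.
\end{fact}

\begin{fact}[\citep{Hoeffding}]\label{fact:hoeffding}
The average of $m$ i.i.d.\ variables with values in an interval of length $B$ differs from its mean by more than $\tau$ with probability at most $2e^{-2m\tau^2/B^2}$.
\end{fact}

\begin{fact}[{\citep[Theorem 3.2]{Bubeck}}]\label{fact:gd}
On a compact convex set of Euclidean diameter at most $\Delta$, projected gradient descent with averaging minimizes a convex function whose gradients have norm at most $G$ to within $\epsilon$ in $\lceil(G\Delta/\epsilon)^2\rceil$ steps.
\end{fact}

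We also use the classical sine transform
\begin{equation}\label{eq:tanh}
\tanh z=\int_0^\infty\frac{\sin(tz)}{\sinh(\pi t/2)}\,dt\qquad(z\in\R).
\end{equation}
To check it, expand $1/\sinh(\pi t/2)=2\sum_{k\ge0}e^{-c_kt}$ with $c_k=(k+\frac12)\pi$. We may integrate term by term because $|\sin(tz)|\le t|z|$. The result is $\sum_{k\ge0}2z/(z^2+c_k^2)$, which is Euler's partial fraction series for $\tanh z$.

\subsection{Approximation by Discarding High Frequencies}
Below, $\|\cdot\|_\infty$ is the supremum norm on $\R$. Note that $\|f_\beta'\|_\infty\le1$, because
\[
f_\beta'(z)=\frac{1-\tanh^2z}{1-\beta^2\tanh^2z}.
\]

\begin{lemma}\label{lem:cutoff}
For every $\beta\in[0,1]$ and $T\ge1$ there is a smooth $F:\R\to\R$ such that
\[
\|f_\beta-F\|_\infty\le6e^{-T}
\qquad\text{and}\qquad
\|F^{(r)}\|_\infty\le6T^r\quad\text{for all } r\ge1.
\]
\end{lemma}
\begin{proof}
For $\beta=1$ take $F(z)=z$. For $\beta=\tanh a\in(0,1)$, integrate \eqref{eq:tanh} over $[z-a,z+a]$. Since $\frac12\int_{z-a}^{z+a}\sin(ts)\,ds=\sin(at)\sin(tz)/t$, Fubini's theorem and \eqref{eq:cosh} give \eqref{eq:sine}. Also $1/\beta=1+2/(e^{2a}-1)\le1+1/a$, so
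\[
|\sin(at)|/\beta\le\min(1,at)\,(1+1/a)\le1+t .
\]
Thus for every $\beta\in[0,1)$, using \eqref{eq:tanh} itself when $\beta=0$, we can write
\[
f_\beta(z)=\int_0^\infty\kappa(t)\sin(tz)\,dt,
\qquad\text{where}\qquad
t^2|\kappa(t)|\le\frac{t(1+t)}{\sinh(\pi t/2)}\le6e^{-t}.
\]
The last inequality holds because $e^{-t}\sinh(\pi t/2)\ge\sinh(t/2)\ge t/2+t^3/48\ge t(1+t)/6$.

Set $F(z):=\int_0^T\kappa(t)\sin(tz)\,dt$. For fixed $\beta$, $|\kappa(t)|$ is at most a constant times $1/\sinh(\pi t/2)$, so we may differentiate under both integrals. As $T\ge1$, both $\|f_\beta-F\|_\infty$ and $\|f_\beta'-F'\|_\infty$ are at most $\int_T^\infty t^2|\kappa(t)|\,dt\le6e^{-T}$. In particular $\|F'\|_\infty\le1+6/e\le6T$. For $r\ge2$,
\[
\|F^{(r)}\|_\infty\le T^{r-2}\int_0^Tt^2|\kappa(t)|\,dt\le6T^r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
Let $A,\lambda\ge1$ and $\epsilon\in(0,1)$. Put $T:=\log(36A/\epsilon)$ and $D:=\lceil8\lambda T\rceil$. For every $(A,\lambda)$-network $v$ there is a $p\in\cP_D$ such that
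\[
\ell(p(x),y)\le\ell(v(x),y)+\epsilon\qquad\text{for all } x\in[-1,1]^n,\ y\in\{\pm1\}.
\]
\end{lemma}
\begin{proof}
Each $f_\beta$ is $1$-Lipschitz, so $|v(x)-v(0)|\le A\lambda$. If $v(0)>A\lambda+T$, then $v>T$ everywhere and the constant $p=T$ works, since $\ell(T,-1)\le\ell(v(x),-1)$ and $\ell(T,1)\le e^{-2T}\le\epsilon$. Likewise $p=-T$ works if $v(0)<-A\lambda-T$. So assume $|v(0)|\le A\lambda+T$.

Let $F_j$ be the function given by Lemma~\ref{lem:cutoff} for $\beta_j$, and define
\[
p(x):=v(0)+\sum_jw_j\sum_{r=1}^D\frac{F_j^{(r)}(b_j)}{r!}\,\langle W_j,x\rangle^r .
\]
The coefficient norm is submultiplicative, so
\[
\|p\|_1\le A\lambda+T+6A\sum_{r\ge1}\frac{(\lambda T)^r}{r!}\le8Ae^{\lambda T}\le e^{2\lambda T}\le2^D .
\]
Hence $p\in\cP_D$. Replacing every $f_{\beta_j}$ by $F_j$ changes $v(x)-v(0)$ by at most $12Ae^{-T}$. Taylor's theorem for $F_j$ at $b_j$ then gives
\[
|v(x)-p(x)|\le12Ae^{-T}+6A\,\frac{(\lambda T)^{D+1}}{(D+1)!}\le18Ae^{-T}=\epsilon/2,
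\]
where we used $(\lambda T)^r/r!\le(e\lambda T/r)^r\le e^{-r}\le e^{-T}$ for $r\ge8\lambda T$. The claim follows because $\ell$ is $2$-Lipschitz.
\end{proof}

\subsection{Logistic Regression under $\ell_\infty$ Bounded Input}

\begin{lemma}\label{lem:unif}
Let $D\ge1$, $\epsilon\in[2^{-D},1)$ and $\delta\in(0,1)$. Suppose $m\ge C\,2^{8D}\log(2n/\delta)$, where $C$ is a large enough absolute constant. For any distribution of $(X,Y)$ on $[-1,1]^n\times\{\pm1\}$, with probability at least $1-\delta$ we have $|\hat L(p)-L(p)|\le\epsilon$ for all $p\in\cP_D$.
\end{lemma}
\begin{proof}
Put $R:=2^D$ and $s:=\lceil R^2/\epsilon\rceil$. The set $\cP_D$ is the convex hull of the $N\le2(n+1)^D$ scaled monomials $\pm Rx^\alpha$ of degree at most $D$. Let $\cQ$ be the set of averages of $s$ of them, with repetition allowed, so that $|\cQ|\le N^s$. On $\cQ$ the loss lies in an interval of length $\ell(-R,1)-\ell(R,1)=2R$. By Fact~\ref{fact:hoeffding}, $|\hat L-L|\le\epsilon/2$ throughout $\cQ$ except with probability
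\[
2N^s\exp\big(-m\epsilon^2/(8R^2)\big).
\]
This is at most $\delta$, because $R^2/\epsilon^2\le R^4$ and $s\log N\le 2R^3\cdot2D\log(2n)\le4R^4\log(2n)$.

Fix a sample for which this event holds, and let $p\in\cP_D$. Draw $s$ of the scaled monomials independently from a distribution with mean $p$, and let $q\in\cQ$ be their average. For each $x\in[-1,1]^n$, the value $q(x)$ has mean $p(x)$ and variance at most $R^2/s\le\epsilon$. Since $0\le\partial_u^2\ell\le1$,
\[
0\le\E_q[\ell(q(x),y)]-\ell(p(x),y)\le\epsilon/2\qquad\text{for all }x,y.
\]
So $\E_q\hat L(q)-\hat L(p)$ and $\E_qL(q)-L(p)$ both lie in $[0,\epsilon/2]$. It follows that $|\hat L(p)-L(p)|\le\E_q|\hat L(q)-L(q)|+\epsilon/2\le\epsilon$.
\end{proof}

\begin{theorem}\label{thm:net}
Let $A,\lambda\ge1$ and $\epsilon,\delta\in(0,1)$. Suppose $(X,Y)\in[-1,1]^n\times\{\pm1\}$ satisfies $\E[Y\mid X]=\tanh v(X)$ for an $(A,\lambda)$-network $v$. Let $\OPT=\Ent(Y\mid X)$ be the minimum of $L$ over measurable functions, and take
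\[
D=\lceil8\lambda\log(36A/\epsilon)\rceil,\qquad m\ge C\,2^{8D}\log(2n/\delta).
\]
With probability at least $1-\delta$, every $\hat p\in\cP_D$ that minimizes $\hat L$ over $\cP_D$ to within $\epsilon$ satisfies
\[
\OPT\le L(\hat p)\le\hat L(\hat p)+\epsilon\le\OPT+4\epsilon .
\]
Such a $\hat p$ can be computed in time $m\,(2n)^{O(D)}$.
\end{theorem}
\begin{proof}
Let $p$ be the polynomial of Lemma~\ref{lem:poly}. Since $2^D\ge1/\epsilon$, Lemma~\ref{lem:unif} applies. On its event,
\[
\OPT\le L(\hat p)\le\hat L(\hat p)+\epsilon\le\hat L(p)+2\epsilon\le L(p)+3\epsilon\le L(v)+4\epsilon=\OPT+4\epsilon,
\]
where the first and last steps are Fact~\ref{fact:loss}.

As a function of the at most $(n+1)^D$ coefficients, $\hat L$ is convex with partial derivatives in $[-2,2]$. The domain is an $\ell_1$ ball of radius $2^D$, onto which we can project by sorting and soft thresholding. Fact~\ref{fact:gd} gives the runtime.
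\end{proof}

Theorem~\ref{thm:net-informal} follows on replacing $\epsilon$ by $\epsilon/4$.

\section{Structure Learning Guarantees for RBMs}\label{app:rbm}
As in \citep{GKK}, we ask whether hiding $X_k$ makes $X_i$ harder to predict. The law of $X$ has full support, so by Theorem~\ref{thm:cond} the Markov blanket of $i$ is the set of coordinates on which $v_i$ depends as a function on $\{\pm1\}^{n-1}$. The test for one pair needs no nondegeneracy assumption on the other pairs.

\begin{theorem}\label{thm:rbm}
Let $\lambda_1,\lambda_2\ge1$ and $\eta,\delta\in(0,1)$, and put $D=\lceil8\lambda_2\log(360\lambda_1/\eta)\rceil$. Let $i\ne k$ be visible units of a $(\lambda_1,\lambda_2)$-bounded RBM. From $m=O(2^{8D}\log(2n/\delta))$ samples and in time $m\,n^{O(D)}$, one can test
\[
H_0:\ i,k\text{ are not neighbors}\qquad\text{against}\qquad H_1:\ I(X_i;X_k\mid X_{\sim i,k})\ge\eta
\]
so that the two error probabilities sum to at most $\delta$. If all neighbors are $\eta$-nondegenerate, then every Markov blanket can be recovered with total failure probability at most $\delta$, within the same bounds.
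\end{theorem}
\begin{proof}
Run the regression of Theorem~\ref{thm:net} twice with label $X_i$, taking $A=\lambda_1$, $\lambda=\lambda_2$, $\epsilon=\eta/10$ and failure probability $\delta/4$. Let $M$ be the training loss it attains with input $X_{\sim i}$, and $M'$ the training loss with input $X_{\sim i,k}$. Reject $H_0$ if $M'-M>\eta/2$.

Write $E:=\Ent(X_i\mid X_{\sim i})$ and $E':=\Ent(X_i\mid X_{\sim i,k})$, so that $E'-E=I(X_i;X_k\mid X_{\sim i,k})$. With probability at least $1-\delta/2$, the event of Lemma~\ref{lem:unif} holds for both regressions. We show that the test is then correct. By Theorem~\ref{thm:cond}, $v_i$ is a $(\lambda_1,\lambda_2)$-network, so Theorem~\ref{thm:net} gives
\[
E-\epsilon\le M\le E+3\epsilon .
\]

Under $H_0$, we have $E'=E$, and setting $x_k=1$ does not change $v_i$ on $\{\pm1\}^{n-1}$. This substitution only moves each $W_{kj}$ into a bias. Hence $\E[X_i\mid X_{\sim i,k}]$ is also the $\tanh$ of a $(\lambda_1,\lambda_2)$-network. Theorem~\ref{thm:net} gives $M'\le E+3\epsilon$, so $M'-M\le4\epsilon<\eta/2$.

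Under $H_1$, Lemma~\ref{lem:unif} and Fact~\ref{fact:loss} give $M'\ge E'-\epsilon$, since both hold for any distribution. So $M'-M\ge\eta-4\epsilon>\eta/2$.

To recover all the blankets, test every pair on the same samples with $\delta/n^2$ in place of $\delta$, and take a union bound.
\end{proof}

\begin{remark}\label{rmk:normal}
Taking the norm bounds to be at least one is only a normalization. The analysis in \citep{GKK} already takes $\lambda,\lambda_2\ge2$. For networks, their sample bound, like ours, absorbs powers of $1/\epsilon$ into the exponential in $D$, and so is to be read with $A=\max(\|w\|_1,1)$. Otherwise $\|w\|_1=\epsilon$ would let a bounded number of samples determine the bias of a coin to any accuracy.

For RBMs, even the literal bound with $\lambda_1<1$ follows from ours. If $H_1$ can occur, a second-order expansion of $\ell$ at $v_i$, whose linear term has mean zero, gives
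\[
\eta\le\Ent(X_i)-\Ent(X_i\mid X_{\sim i})\le L(v_i(0))-L(v_i)\le(\lambda_1\lambda_2)^2/2 .
\]
Thus $\log(2/\eta)\le2\log(\lambda_1\lambda_2/\eta)$, and raising $\lambda_1$ to one keeps $D=O(\lambda_2\log(\lambda_1\lambda_2/\eta))$.
\end{remark}

\end{document}
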